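\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\paratitle}[1]{\vspace{1.1ex}\noindent\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionN}{Assumption N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Convergence Proof for Learnable Sparse Customization in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) with personalized sparse models lets each edge device train a submodel that suits its data and hardware. For one such method, FedLPS, Xue et al.\ state an $O(1/\sqrt{R})$ stationarity bound after $R$ rounds. Their argument uses a four-term gradient decomposition and a recursion for client drift. We replace both by the triangle inequality, after which one descent step finishes the proof. The theorem cannot be proved verbatim, because it is false as printed: for instance, it admits arbitrarily small learning rates. We therefore state the conventions and the noise condition that the original argument uses implicitly, and prove a bound for every admissible learning rate schedule, with two explicit correction factors. Both factors equal one at the largest admissible constant rate. There we obtain the published inequality with smaller constants and without its gradient dissimilarity assumption. Counterexamples show that neither factor, nor the noise condition, can be dropped.
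\end{abstract}

\section{Introduction}

In FL \cite{fedavg}, edge devices train a model together while their data stay local. Since devices differ in both data and computing power, it is natural to give each one its own sparse submodel. FedSpa \cite{fedspa} does this with personalized masks. FedLPS, due to Xue et al.\ \cite{fedlps}, also learns the masks during local training and adapts their sizes.

A convergence proof for these methods faces two difficulties. (1) \textbf{Client drift}: gradients are evaluated at local parameters, away from the global ones. (2) \textbf{Mask mismatch}: the masks used in training differ from those that define the objective. Theorem~1 of \cite{fedlps} controls the mismatch by the drift, through a ratio $V_r$. Its proof then controls the drift by the mismatch, and closes this loop with a recursion over local steps.

The loop is unnecessary. The theorem already assumes that masked gradients have bounded second moments, so no client travels far within a round. Masking and averaging do not lengthen updates, so the server does not travel far either. This is the drift argument of Stich \cite{stich} and of Yu, Yang and Zhu \cite{yu} for dense local SGD. We observe that it survives arbitrary masks and, once the noise is summed separately, improves on the constants of \cite{fedlps}.

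This paper makes three contributions.
\begin{itemize}
\item We prove a stronger form of the drift lemma of \cite{fedlps} in a few lines, without smoothness, a dissimilarity bound, or a learning rate restriction (Lemma~\ref{lem:drift}).
\item We deduce a corrected convergence theorem for all admissible learning rates (Theorem~\ref{thm:main}). At the largest constant one, it implies the published inequality term by term.
\item We show that the printed statement is false and that the corrections are needed (Section~\ref{sec:eval}). The convergence proof does not depend on that section.
\end{itemize}

\section{Preliminaries and Problem Formulation}

There are $K$ clients, $R$ rounds, and $E$ local steps per round. Client $k$ has a fixed loss $F_k:\mathbb{R}^d\to\mathbb{R}$ and an optimal mask $m_k^*\in\{0,1\}^d$. We write $\odot$ for the coordinatewise product. The only property of masks that the proof needs is $\|m\odot x\|\le\|x\|$.

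\paratitle{Personalization Target.} The objective and its gradient are
\begin{align}
f(\omega)&=\frac1K\sum_{k=1}^K F_k(m_k^*\odot\omega),\notag\\
\nabla f(\omega)&=\frac1K\sum_{k=1}^K m_k^*\odot\nabla F_k(m_k^*\odot\omega).\label{eq:grad}
\end{align}
For a deterministic initial point $\omega^0$, put $f_0=f(\omega^0)$. The personalized optimum $f^*=\frac1K\sum_k\inf_\omega F_k(m_k^*\odot\omega)$ is assumed finite, and $f\ge f^*$ everywhere. In \cite{fedlps}, the vector $\nabla f(\omega^r)$ is also written $\frac1K\sum_k\nabla_{\tilde\omega}F_k(\tilde\omega_{k,r})$.

\paratitle{Sparse Training and Aggregation.} In round $r$, client $k$ starts at $\omega^r_{k,0}=\omega^r$. At step $l\in\{0,\dots,E-1\}$ it holds a mask $m^r_{k,l}$, and its exact masked gradient is
\[
g^r_{k,l}=m^r_{k,l}\odot\nabla F_k(m^r_{k,l}\odot\omega^r_{k,l}).
\]
Write the masked stochastic gradient as $g^r_{k,l}+\zeta^r_{k,l}$. With a deterministic learning rate $\eta_r>0$ and an upload mask $m^r_{k,E}$, the updates are
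\begin{align}
\omega^r_{k,l+1}&=\omega^r_{k,l}-\eta_r\,(g^r_{k,l}+\zeta^r_{k,l}),\label{eq:local}\\
\omega^{r+1}&=\omega^r+\frac1K\sum_{k=1}^K m^r_{k,E}\odot(\omega^r_{k,E}-\omega^r).\label{eq:global}
\end{align}
This is the recursion that the proof in \cite{fedlps} analyzes: all clients take part with equal weights, and the rule that generates the possibly random masks plays no role. Section~\ref{sec:further} adds client sampling. Progress is measured by $G_r=\Ex\|\nabla f(\omega^r)\|^2$.

\paratitle{Mask Mismatch.} Let $V_r\in(0,\infty)$ be a constant such that, almost surely, for all $k$ and $0\le l<E$,
\begin{multline}\label{eq:V}
\big\|m^r_{k,E}\odot g^r_{k,l}-m_k^*\odot\nabla F_k(m_k^*\odot\omega^r)\big\|^2\\
\le V_r\big\|\nabla F_k(\omega^r_{k,l})-\nabla F_k(\omega^{r+1})\big\|^2 .
\end{multline}
Xue et al.\ define $V_r$ as the largest ratio of these two squared norms and move it through expectations as a constant. When that ratio is random, we take $V_r$ to be a deterministic upper bound for it. Our proof needs \eqref{eq:V} only in expectation.

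\section{Convergence Analysis}

\subsection{Assumptions and the Published Bound}

The first three assumptions are those of \cite{fedlps}. They are imposed for all $k$, $r$ and $0\le l<E$.

\begin{assumption}[\textbf{Smoothness}]\label{as:L}
$\nabla F_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded Noise}]\label{as:s}
$\Ex\|\zeta^r_{k,l}\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Bounded Masked Gradients}]\label{as:H}
$\Ex\|g^r_{k,l}\|^2\le H^2$.
\end{assumption}

Assumption~4 of \cite{fedlps} requires the vectors $m_k^*\odot\nabla F_k(m_k^*\odot\omega_k)$ to lie within distance $B$ of their average, for all $\omega_1,\dots,\omega_K$. We do not use it. We do need a condition that is not listed there. Call random vectors $X,Y$ \emph{orthogonal} if $\Ex\langle X,Y\rangle=0$.

\begin{assumptionN}[\textbf{Centered Noise}]
In each round $r$, the $E$ noise vectors $\zeta^r_{k,l}$ of each client are pairwise orthogonal. The $KE$ uploaded noise vectors $m^r_{k,E}\odot\zeta^r_{k,l}$ are pairwise orthogonal and have mean zero given $\omega^r$.
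\end{assumptionN}

The proof in \cite{fedlps} relies on such a condition when it drops the noise cross terms from its recursion, removes the noise from the descent inner product, and divides $\sigma^2$ by $KE$. Assumption~N holds if $\sigma=0$. It also holds for independent unbiased minibatches if the upload masks are fixed before the round's minibatches are drawn. It is not automatic when the upload mask is learned from those same minibatches, as it is in the FedLPS algorithm.

Call the learning rates \emph{admissible} if
\[
0<\eta_r\le\bar\eta_r:=(24ERV_rL^2)^{-1/2}\quad\text{for all } r.
\]
Set $\phi=4\sqrt6\,L\max_r\sqrt{V_r}$ and $\varphi=\max_r\sqrt{E/(6V_r)}$, so that
\begin{equation}\label{eq:const}
\frac{\phi}{\sqrt{ER}}=\frac{2}{ER\min_r\bar\eta_r},\qquad
\frac{\varphi}{\sqrt R}=2LE\max_r\bar\eta_r .
\end{equation}
Theorem~1 of \cite{fedlps} asserts, under its Assumptions 1--4 and for all admissible rates, that
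\begin{align}
\frac1R\sum_{r=0}^{R-1}G_r&\le\frac{\phi\,(f_0-f^*)}{\sqrt{ER}}+\frac{\varphi}{\sqrt R}\Big(2H^2+\frac{\sigma^2}{KE}\Big)\notag\\
&\quad+\frac1R\Big(\frac5{24}+\frac{5\varphi}{12\sqrt R}\Big)\notag\\
&\qquad\times(\sigma^2+6EB^2+18EH^2).\label{eq:pub}
\end{align}

\subsection{The Short Proof}

We begin with the distance from a local model to the next global model.

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{as:s}, \ref{as:H} and N, for all $k$, $r$, $0\le l\le E$ and $\eta_r>0$,
\[
\Ex\|\omega^r_{k,l}-\omega^{r+1}\|^2\le5E\eta_r^2\,(\sigma^2+4EH^2).
\]
\end{lemma}

\begin{proof}
Use the norm $\rms{X}=(\Ex\|X\|^2)^{1/2}$. By \eqref{eq:local}, the vector $(\omega^r-\omega^r_{k,l})/\eta_r$ is a sum of at most $E$ masked gradients and at most $E$ orthogonal noise vectors. Hence
\[
\rms{\omega^r_{k,l}-\omega^r}\le\rho:=\eta_r(EH+\sqrt E\,\sigma).
\]
By \eqref{eq:global}, $\omega^{r+1}-\omega^r$ is an average of masked vectors of this kind, so $\rms{\omega^{r+1}-\omega^r}\le\rho$ too. Thus $\rms{\omega^r_{k,l}-\omega^{r+1}}\le2\rho$. Square this and apply $4(x+y)^2\le20x^2+5y^2$ with $x=\sqrt E H$ and $y=\sigma$.
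\end{proof}

One application of the lemma now gives convergence.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:L}--\ref{as:H} and N, all admissible learning rates satisfy
\begin{equation}\label{eq:main}
\frac1R\sum_{r=0}^{R-1}G_r\le a\,\frac{\phi\,(f_0-f^*)}{\sqrt{ER}}+b\,\delta,
\end{equation}
where
\begin{gather*}
a=\frac{\min_r\bar\eta_r}{\min_r\eta_r},\qquad b=\frac{\frac1R\sum_r\eta_r}{\min_r\eta_r},\\
\delta=\frac{\varphi}{\sqrt R}\Big(H^2+\frac{\sigma^2}{KE}\Big)+\frac{5(\sigma^2+4EH^2)}{24R}.
\end{gather*}
In particular, for the constant rate $\eta_r\equiv\min_s\bar\eta_s$ we have $a=b=1$, and \eqref{eq:pub} holds for every $B\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:grad}, $\nabla f$ is $L$-Lipschitz. The iterates are square integrable, so all expectations below are finite. Fix $r$ and put $\gamma=E\eta_r$. Equations \eqref{eq:local} and \eqref{eq:global} give $\omega^{r+1}=\omega^r-\gamma(u+n)$, where
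\[
u=\frac1{KE}\sum_{k,l}m^r_{k,E}\odot g^r_{k,l},\quad
n=\frac1{KE}\sum_{k,l}m^r_{k,E}\odot\zeta^r_{k,l}.
\]
Jensen's inequality and Assumption~\ref{as:H} give $\Ex\|u\|^2\le H^2$. Assumptions \ref{as:s} and N give $\Ex\|n\|^2\le\sigma^2/(KE)$ and $\Ex\langle\nabla f(\omega^r),n\rangle=0$.

\textbf{Bias.} The vector $u-\nabla f(\omega^r)$ is the average over $k,l$ of the vectors on the left of \eqref{eq:V}. By Jensen's inequality, Assumption~\ref{as:L}, Lemma~\ref{lem:drift} and $\eta_r\le\bar\eta_r$,
\begin{align}
\Ex\|u-\nabla f(\omega^r)\|^2&\le V_rL^2\cdot5E\eta_r^2(\sigma^2+4EH^2)\notag\\
&\le\frac{5(\sigma^2+4EH^2)}{24R}.\label{eq:bias}
\end{align}

\textbf{Descent.} Smoothness, $2\langle x,u\rangle\ge\|x\|^2-\|u-x\|^2$ and $\|u+n\|^2\le2\|u\|^2+2\|n\|^2$ yield
\begin{align*}
&\Ex[f(\omega^r)-f(\omega^{r+1})]\\
&\ \ge\gamma\,\Ex\langle\nabla f(\omega^r),u\rangle-\frac{L\gamma^2}{2}\,\Ex\|u+n\|^2\\
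&\ \ge\frac\gamma2\Big[G_r-\Ex\|u-\nabla f(\omega^r)\|^2-2L\gamma\Big(H^2+\frac{\sigma^2}{KE}\Big)\Big]\\
&\ \ge\frac{E\eta_r}{2}\,(G_r-\delta).
\end{align*}
The last step uses \eqref{eq:bias} and $2L\gamma\le\varphi/\sqrt R$, which follows from \eqref{eq:const}.

\textbf{Summation.} Adding over $r$ and using $f\ge f^*$, we get
\begin{equation}\label{eq:weighted}
\sum_{r=0}^{R-1}\eta_rG_r\le\frac{2(f_0-f^*)}{E}+\delta\sum_{r=0}^{R-1}\eta_r .
\end{equation}
Divide by $R\min_r\eta_r$ and use \eqref{eq:const} to obtain \eqref{eq:main}. Finally, the two terms of $\delta$ are at most the last two terms of \eqref{eq:pub}.
\end{proof}

\section{Further Analysis}\label{sec:further}

\paratitle{Comparison of Proofs.} The drift proof in \cite{fedlps} splits each stochastic gradient into four parts and solves a recursion. It uses all four assumptions, the ratio $V_r$, admissibility, and the side conditions $E>1$ and $R\ge E-1$. It also omits the initial term $\Ex\|\omega^r-\omega^{r+1}\|^2$ of the recursion, which need not vanish. Lemma~\ref{lem:drift} has no recursion and implies the bound $5E\eta_r^2(\sigma^2+6EB^2+18EH^2)$ claimed there. In the descent step, \cite{fedlps} passes the quadratic term through the drift bound a second time, where $\Ex\|u\|^2\le H^2$ suffices. This is why the $R^{-3/2}$ term of \eqref{eq:pub} disappears. We also avoid the two lemmas that \cite{fedlps} imports from \cite{fedspa}.

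\paratitle{Varying Learning Rates.} Suppose the mean learning rate is at least $\min_r\bar\eta_r$, as it is for $\eta_r=\bar\eta_r$. Dividing \eqref{eq:weighted} by $\sum_r\eta_r$ gives
\[
\min_rG_r\le\frac{\sum_r\eta_rG_r}{\sum_r\eta_r}\le\frac{\phi\,(f_0-f^*)}{\sqrt{ER}}+\delta .
\]
So the weighted average obeys the published bound with no correction factor.

\paratitle{Client Sampling.} Let the server average, with equal weights, a uniform sample of $C$ clients. Define the local runs for all $K$ clients, impose \eqref{eq:V} and the assumptions on all of them, and draw the sample independently of these runs and of $\omega^r$. Conditioning on the sample shows that Lemma~\ref{lem:drift} still holds, and that the sampled versions of $u$ and $n$ have second moments at most $H^2$ and $\sigma^2/(CE)$. Their expected inner products with $\nabla f(\omega^r)$ equal those of $u$ and $n$. Theorem~\ref{thm:main} therefore holds with $\sigma^2/(CE)$ in place of $\sigma^2/(KE)$. Aggregation with unequal data-size weights is covered neither here nor by the proof in \cite{fedlps}.

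\section{Evaluation of the Corrections}\label{sec:eval}

Four questions remain about the gap between Theorem~\ref{thm:main} and the printed statement. Each has a negative answer.
\begin{itemize}
\item \textbf{Q1:} Can the factor $a$ be dropped?
\item \textbf{Q2:} Can the factor $b$ be dropped if $\eta_r=\bar\eta_r$ for all $r$?
\item \textbf{Q3:} Can unbiased minibatches replace Assumption~N?
\item \textbf{Q4:} Can the measured gradient be read without the outer masks in \eqref{eq:grad}?
\end{itemize}

\subsection{Settings}

Our examples run \eqref{eq:local}--\eqref{eq:global} with masks that we specify, which the assumptions of \cite{fedlps} allow. We do not claim that its importance-based rule produces these masks. Each example satisfies Assumptions 1--4 of \cite{fedlps} with $L=H=\sigma=1$ and $B=2$. The largest ratio in \eqref{eq:V}, ignoring terms $0/0$, is deterministic, and $V_r$ equals it exactly. We let $R\to\infty$. The Huber function is $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise.

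\paratitle{A Calibrating Client.} For Q2 and Q3 we take $E=1$ and prescribe rates $\eta_r\in(0,1]$. The following choice of client $K$ makes $\bar\eta_r=\eta_r$. It has private coordinates $w=(w_0,\dots,w_R)$, loss $h(\|w\|)$, exact gradients, and an optimal mask that keeps all of $w$. In round $r$ it trains and uploads only $w_0,\dots,w_r$. Put $\theta=1/(1+24RK^2)$, $N_0=R^{-2}$, and
\[
N_{r+1}=N_r\big(\theta+(1-\theta)(1-\eta_r/K)^2\big).
\]
Since $N_r$ decreases, we can initialize $w$ so that $\|w\|^2=N_0$ and $\sum_{j>r}w_j^2=\theta N_r$ for $0\le r<R$. By induction, round $r$ starts with $\|w\|^2=N_r$, of which $\theta N_r$ lies in the pruned coordinates. This client's ratio in \eqref{eq:V} is therefore
\[
\frac{\theta N_r}{(\eta_r/K)^2(1-\theta)N_r}=\frac1{24R\eta_r^2}.
\]
For the other clients the left side of \eqref{eq:V} will vanish, so $\bar\eta_r=\eta_r$. The calibrating client adds at most $R^{-2}$ to $f_0-f^*$.

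\subsection{Small Learning Rates (Q1)}

Take $K=3$, $E=2$, $\omega=(x_1,x_2,x_3)$, $\omega^0=0$ and $F_k(\omega)=h(x_k-1)$. Client $k$ has exact gradients and always keeps only $x_k$, which is its optimal mask of size one. Use a constant rate $\eta\in(0,1)$. All coordinates of $\omega^r$ equal $1-t_r$, where
\[
t_0=1,\qquad t_{r+1}=\big(1-(2\eta-\eta^2)/3\big)\,t_r .
\]
The ratio in \eqref{eq:V} is $0$ for $l=0$, and $l=1$ gives
\[
V_r=\frac{(\eta t_r)^2}{\big((\eta+\eta^2)t_r/3\big)^2}=\frac9{(1+\eta)^2}\in[9/4,\,9].
\]
The right side of \eqref{eq:pub} is thus $O(R^{-1/2})$. The rate $\eta=R^{-2}$ is admissible for large $R$ and gives $1-1/R\le t_r\le1$. Since $G_r=t_r^2/3$, the left side tends to $1/3$. So \eqref{eq:pub} fails with convex losses, no noise, optimal masks and $b=1$.

\subsection{Varying Learning Rates (Q2)}

Take $K=2$, with client 2 calibrating. Client 1 has loss $1-\cos x$ and always keeps $x$, which starts at $0$. Its coordinate follows $x\leftarrow x-\eta_r(\sin x+\zeta)/2$. We use $\eta_r=1/50$ during three stages whose lengths do not depend on $R$.
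\begin{enumerate}
\item At $x=0$, the noise equals each of $\pm100\pi$ with probability $(100\pi)^{-2}/2$ and is zero otherwise. At $x=\pm\pi$ it is zero. After a fixed number of rounds, the event $A=\{|x|=\pi\}$ has probability at least $3/4$.
\item For one round the noise is a fair sign $\pm1$. From then on it is zero.
\item On $A$, the distance $t$ from $x$ to the point $\pm\pi$ that it left starts at $1/100$ and follows $t\leftarrow t+(\eta_r/2)\sin t$. This stage ends at the deterministic time when $t$ first reaches or exceeds $\pi/3$.
\end{enumerate}
All later rounds use $\eta_r=R^{-2}$. Together they increase $t$ by at most $1/(2R)$, so $t$ stays in $[\pi/3,\pi/2]$. In these rounds
\[
G_r\ge\Pr(A)\,\frac{\sin^2(\pi/3)}{4}\ge\frac9{64}.
\]
The noise is conditionally centered with second moment at most one, so Assumption~N holds. Also $a=1$ and $f_0-f^*\le R^{-2}$. By \eqref{eq:const}, the right side of \eqref{eq:pub} tends to $\frac2{50}(2+\frac12)=\frac1{10}<\frac9{64}$, so \eqref{eq:pub} fails.

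\subsection{Noise-Dependent Upload Masks (Q3)}

Take $K=3$ and $\eta_r=\eta=R^{-1/2}$, with client 3 calibrating. Then $V_r=1/24$ and $a=b=1$. Start at $x=1/2$. Client 1 has loss $h(x)$ and exact gradients, and always keeps $x$. Client 2 has loss $0$ and trains $x$ with fresh fair noise $\zeta=\pm1$, but uploads $x$ only when $\zeta=-1$. All gradient estimates are unbiased, yet
\[
x\leftarrow(1-\eta/3)\,x+(\eta/3)\,\mathbf 1\{\zeta=-1\}.
\]
Thus $x\in[0,1]$ and $\Ex x=1/2$ in every round. Hence $G_r\ge\Ex[x^2]/9\ge1/36$, while the right side of \eqref{eq:pub} is $O(R^{-1/2})$.

\subsection{Unmasked Gradients (Q4)}

Add a coordinate $x_4$, initially $0$, to the example for Q1, and add $h(x_4-1)/2$ to every loss. The masks remain optimal, $x_4$ never moves, and $V_r$ is unchanged. The choice $\eta=1/(3\sqrt{48R}-1)$ gives $\eta=\bar\eta_r$, so $a=b=1$. But $\frac1K\sum_k\nabla F_k(m_k^*\odot\omega^r)$ has fourth coordinate $-1/2$ in every round. Its squared norm cannot satisfy an $O(R^{-1/2})$ bound.

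\section{Related Work}

\paratitle{Local SGD.} The closest precedent for Lemma~\ref{lem:drift} is Lemma~1 of Yu, Yang and Zhu \cite{yu}, who credit a similar lemma to Stich \cite{stich}. It bounds the drift of dense local SGD directly from a second-moment bound. Applied to the whole stochastic gradient, that argument gives a noise term of order $E^2\eta_r^2\sigma^2$. Summing the noise by orthogonality, a standard step, gives the order $E\eta_r^2\sigma^2$ needed for \eqref{eq:pub}. The recursion in \cite{fedlps} has the form used by Reddi et al.\ \cite{reddi}. Such recursions bound the drift without a gradient bound, an advantage that is lost once Assumption~\ref{as:H} is used.

\paratitle{Biased Gradient Methods.} Our descent step treats a round as one biased stochastic gradient step, in the manner of Ajalloeian and Stich \cite{biased}. They also use the Huber function to show that bias can prevent convergence, which is the effect behind Q3. Telescoping with step-size weights is the usual nonconvex argument of Ghadimi and Lan \cite{gl}. We claim no novelty for these tools.

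\paratitle{Training with Masks.} Mohtashami, Jaggi and Stich \cite{masked} analyze SGD with masked gradients and perturbed parameters. Zhou et al.\ \cite{zhou} treat FL with changing submodels, and Dabaja and El-Azouzi \cite{fedplt} treat fixed masks with strongly convex losses. The personalized objective $f$ and a precursor of $V_r$ appear in FedSpa \cite{fedspa}. These works do not state \eqref{eq:pub}, and we know of no earlier argument for it other than that of \cite{fedlps}.

\section{Conclusion}

The convergence analysis of FedLPS reduces to a triangle inequality and one descent step. The printed theorem is false. With its implicit conventions and noise condition made explicit, its inequality holds at the largest admissible constant learning rate, with smaller constants and no dissimilarity assumption. Every other admissible schedule satisfies the bound with two explicit factors, neither of which can be dropped. The $O(1/\sqrt R)$ rate still presumes that $V_r$ stays bounded away from zero and infinity. Whether the learned masks of FedLPS ensure this, and how much bias they add to the uploaded noise, are questions that we leave open.

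\begin{thebibliography}{11}
\footnotesize
\bibitem{fedavg} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{fedspa} T.~Huang, S.~Liu, L.~Shen, F.~He, W.~Lin, and D.~Tao, ``Achieving personalized federated learning with sparse local models,'' arXiv:2201.11380, 2022.
\bibitem{fedlps} J.~Xue, S.~Sun, M.~Liu, Y.~Wang, Z.~Liu, and J.~Wang, ``Learnable sparse customization in heterogeneous edge computing,'' arXiv:2412.07216, 2024.
\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
\bibitem{yu} H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{AAAI}, 2019, arXiv:1807.06629.
\bibitem{reddi} S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B. McMahan, ``Adaptive federated optimization,'' in \emph{ICLR}, 2021.
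\bibitem{biased} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{gl} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.
\bibitem{masked} A.~Mohtashami, M.~Jaggi, and S.~U. Stich, ``Masked training of neural networks with partial gradients,'' arXiv:2106.08895, 2021.
\bibitem{zhou} H.~Zhou, T.~Lan, G.~Venkataramani, and W.~Ding, ``Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction,'' in \emph{NeurIPS}, 2023, arXiv:2310.08670.
\bibitem{fedplt} A.~Dabaja and R.~El-Azouzi, ``FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training,'' arXiv:2605.02337, 2026.
\end{thebibliography}

\end{document}
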